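\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\reals}{\mathbb{R}}

\begin{document}

\begin{center}
{\bf\Large Oracle Bounds for Design-Assisted Regression:\\[4pt]
A Correction and a Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent{\bf Abstract}
We consider the $\ell_2$, $\ell_1$, and excess-risk bounds in Theorem~1 of
\citet{ye2026a}. That theorem cannot be proved as stated: we give a linear
model that satisfies all of its conditions and violates all three
conclusions. Under repaired conditions, we obtain the claimed $\ell_2$ and
excess-risk rates by summing one scalar inequality over the coordinates. The
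argument has no cone step and treats convex and folded concave penalties
together. It also yields an $\ell_1$ bound, which agrees with the claimed one
when the structural penalty is the leading source of error. Further examples
show that each additional term in this bound is needed.
\end{quotation}

\section{Introduction}
In high-dimensional regression, error bounds for sparse estimators are usually
proved in three stages. The error is first confined to a cone, curvature on
the cone then bounds its $\ell_2$ norm, and the cone is used again to bound
its $\ell_1$ norm \citep{bickel2009,negahban2012}. For nonconvex penalties,
\citet{loh2015} add a side constraint and a comparison between the largest
coordinates of the error and the remaining ones. Their result covers all
stationary points.

\citet{ye2026a} follow the three-stage route for the design-assisted
estimator, which has two sparse penalties, a quadratic penalty, and a biased
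population score. Their proof asserts the cone condition by appeal to standard
arguments, and asserts a second cone condition for the structural block alone.
It also treats a Hessian error of order $O_p(1)$ as negligible and applies
local conditions at a global minimizer. These steps do not follow from their
assumptions.

Our argument is assembled from known devices. Keeping part of the $\ell_1$
norm on the favorable side of the basic inequality is standard
\citep[Chapter~6]{buhlmann2011}. The quadratic minorant of a concave penalty
is taken from \citet{loh2015}, and localization by convexity from
\citet{geer2007}. Measuring the score by its excess over a threshold is in the
spirit of \citet{oymak2016}, and \citet{tan2022} also bound a population score
separately in Euclidean norm. The closest result is Theorem~2 of
\citet{ye2026b}, which has our weighted $\ell_1$ rate for clustered
generalized linear models with LASSO penalties and no quadratic term.

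In this paper, we show that Theorem~1 of \citet{ye2026a} is false as stated,
and we prove a corrected version. Our conditions are therefore not implied by
theirs, and we identify each change. The proof replaces the three stages by a
single lower bound on the objective function, from which both norms of the
error are read off at once. It uses no result from the literature.

\section{Design-assisted regression}
\subsection{Notations}
Write $\theta=(\beta,\eta)\in\reals^{p+q}$ for the structural and nuisance
coefficients, $\theta^0=(\beta^0,\eta^0)$ for the target, and $\cA$ for its
support. Set $s_n=\|\beta^0\|_0$ and $t_n=\|\eta^0\|_0$. The two blocks of
$v\in\reals^{p+q}$ are $v_\beta$ and $v_\eta$. We write $x_+=\max(x,0)$, and
``with high probability'' means with probability tending to one. Dependence on
the design summary $\hat S$ of \citet{ye2026a} is suppressed.

\subsection{Model and estimator}
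An outcome $Y$ depends on covariates $X\in\reals^p$ and a latent effect $U$.
Features $H=H(X)\in\reals^q$ are chosen so that
$\E(U-H^\top\eta^0)^2\le\delta_n^2$. Let $R_n$ and $R$ be the empirical and
population risks, both differentiable, and let $K$ be symmetric positive
semidefinite. The estimator $\hat\theta=(\hat\beta,\hat\eta)$ is a minimizer of
\[
Q_n(\theta)=R_n(\theta)+\sum_{j=1}^{p+q}\pi_j(|\theta_j|)
+\frac{\lambda_2}{2}\beta^\top K\beta,\qquad \lambda_2\ge0 .
\]
The penalty $\pi_j$ and its level $\omega_j$ are $(p_{\lambda_1},\lambda_1)$
for $j\le p$ and $(q_{\lambda_3},\lambda_3)$ for $j>p$. Define
\[
\Delta=\hat\theta-\theta^0,\qquad
\xi=\nabla R_n(\theta^0)-\nabla R(\theta^0),\qquad
\|v\|_\lambda=\sum_j\omega_j|v_j|,
\]
and $r_n^2=s_n\lambda_1^2+t_n\lambda_3^2+s_n\lambda_2^2+\delta_n^2$.

\section{Theoretical properties}
\subsection{Regularity conditions}
We first record the original statement and then give the repaired conditions.
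Proofs are in the supplementary material. Let
$\cC=\{v:\|v_{\cA^c}\|_1\le a\|v_{\cA}\|_1\}$ for some $a>0$,
$a_{n,\beta}=\sqrt{(\log p)/n}$, and $a_{n,\eta}=\sqrt{(\log q)/n}$.
\citet{ye2026a} assume the following.
\begin{enumerate}
\item[(A1)] $(s_n+t_n)\log(p+q)=o(n)$.
\item[(A2)] $n^{-1}\sum_i\{U_i-H(X_i)^\top\eta^0\}^2=O_p(\delta_n^2)$.
\item[(A3)] $X$ is centered and sub-Gaussian, its covariance eigenvalues are
bounded away from $0$ and $\infty$, and $\max_kn^{-1}\sum_iH_k^2(X_i)=O_p(1)$.
\item[(A4)] For positive constants $\kappa_0,\kappa_1$, with high probability
$\kappa_0\|v\|_2^2\le v^\top\nabla^2R(\theta)v\le\kappa_1\|v\|_2^2$ for all
$v\in\cC$ and all $\theta$ in a neighborhood of $\theta^0$.
\item[(A5)] $\|\xi_\beta\|_\infty=O_p(a_{n,\beta})$,
$\|\xi_\eta\|_\infty=O_p(a_{n,\eta})$, and
$|\nabla R(\theta^0)^\top v|=O_p(\delta_n\|v\|_2)$ uniformly on $\cC$.
\item[(A6)] $\|\nabla^2R_n-\nabla^2R\|_{op}=O_p(1)$ uniformly in a
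neighborhood of $\theta^0$.
\item[(A7)] Each $\pi_j$ is nondecreasing, is continuously differentiable on
$(0,\infty)$, and has $\pi_j(0)=0$ and $|\pi_j'|\le\pi_j'(0+)=\omega_j$. Also
$\lambda_1\asymp a_{n,\beta}$, $\lambda_3\asymp a_{n,\eta}$, and
$\lambda_3=O(\lambda_1)$.
\item[(A8)] $\|K\|_{op}=O_p(1)$, $\|\lambda_2K\beta^0\|_\infty=O(\lambda_2)$,
$\lambda_2\to0$, and $s_n\lambda_2\to0$.
\end{enumerate}
Their Theorem~1 asserts that (A1)--(A8) imply
\begin{align*}
\text{(I)}\quad&\|\Delta\|_2^2
=O_p\{(s_n+t_n)\lambda_1^2+s_n\lambda_2^2+\delta_n^2\},\\
\text{(II)}\quad&\|\Delta_\beta\|_1
=O_p\{s_n(\lambda_1+\lambda_2)+\sqrt{s_n}\,\delta_n\},\\
\text{(III)}\quad&R(\hat\theta)-R(\theta^0)
=O_p\{(s_n+t_n)\lambda_1^2+s_n\lambda_2^2+\delta_n^2\}.
\end{align*}

Let $D_n(v)=R_n(\theta^0+v)-R_n(\theta^0)-\nabla R_n(\theta^0)^\top v$, and
define $D(v)$ from $R$ in the same way. In place of (A1)--(A8), we assume the
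following for some constants $c_0,c,\mu,\kappa_1>0$ and $\rho\in(0,\infty]$.
\begin{enumerate}
\item[(B1)] (Penalties) Each $\pi_j$ is $\omega_j$-Lipschitz, $\pi_j(0)=0$, and
\[
\pi_j(u)\ge(c_0+2c)\omega_ju-\mu u^2\qquad\text{for all }u\ge0.
\]
\item[(B2)] (Curvature) With high probability, for all $\|v\|_2\le\rho$,
\[
D_n(v)\ge2\mu\|v\|_2^2-c\|v\|_\lambda,\qquad |D(v)|\le\kappa_1\|v\|_2^2 .
\]
\item[(B3)] (Score) With $h_j=(|\xi_j|-c_0\omega_j)_+$,
\[
\|h\|_2=O_p(r_n),\qquad \|\nabla R(\theta^0)\|_2=O_p(\delta_n),\qquad
\|K\beta^0\|_2=O_p(\sqrt{s_n}).
\]
\item[(B4)] (Localization) Either $Q_n$ is convex and $r_n=o_p(1)$, or
$\|\Delta\|_2\le\rho$ with high probability. The latter is automatic if
$\rho=\infty$.
\end{enumerate}

Condition (B1) excludes penalties that flatten immediately after the origin,
which (A7) permits. The LASSO satisfies it when $c_0+2c\le1$. SCAD and MCP,
with fixed shape parameters, satisfy
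\begin{equation}\label{eq:cap}
\pi_j(u)\ge\alpha\omega_j\min(u,\omega_j)\qquad\text{for some }\alpha\in(0,1].
\end{equation}
Since $\alpha\omega_j^2+\mu u^2\ge2\sqrt{\alpha\mu}\,\omega_ju$, they satisfy
(B1) when $c_0+2c\le\min(\alpha,2\sqrt{\alpha\mu})$.

Condition (B2) replaces (A4) and (A6). If, on the ball of radius $\rho$ about
$\theta^0$, (A4) holds in all directions and (A6) holds with $o_p(1)$, then
Taylor's theorem gives (B2) with $\mu=\kappa_0/8$ and any $c$. The term
$c\|v\|_\lambda$ weakens this requirement so that $p+q$ may exceed $n$. For
example, suppose that $R_n$ is convex and satisfies the usual restricted strong
convexity inequality \citep{negahban2012},
\[
D_n(v)\ge2\mu\|v\|_2^2-\tau n^{-1}\log(p+q)\|v\|_1^2
\qquad\text{for }\|v\|_2\le1.
\]
We have $D_n\ge0$, and $(x^2-y^2)_+\ge x^2-xy$ for $x,y\ge0$. The first part of
(B2) therefore holds with $\rho=1$ once
$c\min(\lambda_1,\lambda_3)\ge\{2\mu\tau n^{-1}\log(p+q)\}^{1/2}$.

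In (B3), $h=0$ under the customary tuning rule $|\xi_j|\le c_0\omega_j$. The
second bound is the last part of (A5), taken in all directions. The third
follows from (A8) if the entries of $\beta^0$ are bounded. Condition (B4)
connects the local conditions to a global minimizer. For SCAD and MCP with a
convex loss, it is verified in Proposition~\ref{prop:local} of the
supplementary material.

\subsection{Oracle properties}
\begin{theorem}\label{thm:main}
Under (B1)--(B4),
\[
\|\Delta\|_2^2+\lambda_1\|\Delta_\beta\|_1+\lambda_3\|\Delta_\eta\|_1
+|R(\hat\theta)-R(\theta^0)|=O_p(r_n^2).
\]
In particular, (I) and (III) hold when $\lambda_3=O(\lambda_1)$, and
\begin{equation}\label{eq:l1}
\|\hat\beta-\beta^0\|_1=O_p\!\left(s_n\lambda_1
+\frac{t_n\lambda_3^2+s_n\lambda_2^2+\delta_n^2}{\lambda_1}\right).
\end{equation}
Hence (II) holds when
$t_n\lambda_3^2+s_n\lambda_2^2+\delta_n^2=O_p(s_n\lambda_1^2)$.
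\end{theorem}

Theorem~\ref{thm:main} rests on one observation. In each coordinate, the
penalty absorbs the score up to a deficit of $h_j$, with a further $2\omega_j$
if the coordinate is active. Only the Euclidean norm of these deficits enters
the bound, so $\Delta_{\cA}$ is never compared with $\Delta_{\cA^c}$.

The proof uses (B2) and the bound on $\nabla R(\theta^0)$ only in the
direction of $\Delta$. Thus, in any setting where the assertion
$\Delta\in\cC$ of \citet{ye2026a} does hold with high probability, both are
needed only on $\cC$, as in (A4) and (A5).

\subsection{Theoretical results on linear models}
We next show why the original statement must be changed. Let
$p=q=\lfloor n^{1/5}\rfloor$, and draw $n$ independent observations from
\[
Y=X^\top\beta^0+U+\varepsilon,
\]
where the coordinates $X^{(1)},\ldots,X^{(p)}$ of $X$ are independent uniform
signs and $\varepsilon\sim N(0,1)$ is independent of $X$. Put
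$G_k=X^{(k)}X^{(k+1)}$, with indices modulo $p$. We use the loss
$(Y-X^\top\beta-H^\top\eta)^2/2$ and LASSO penalties, with
\[
\lambda_1=\lambda_3=\lambda=M\sqrt{(\log p)/n},\qquad
\delta_n^2=\E(U-H^\top\eta^0)^2 .
\]
Let $e_1$ be the first basis vector and $\mathbf 1$ the vector of ones. The
default choices are $\beta^0=e_1$, $\eta^0=0$, $U=0$, $H=G$, $K=0$,
$\lambda_2=0$, and any fixed $M\ge12$. We consider six settings, all with
$s_n=1$.
\begin{center}
\begin{tabular}{cl}
\toprule
Setting&Departure from the defaults\\
\midrule
(a)&$M=1$\\
(b)&$H=(X+G)/8$,\quad $\eta^0=\mathbf 1$,\quad $U=H^\top\eta^0$\\
(c)&$K=ww^\top$ with $w=(1,p^{-1/2},\ldots,p^{-1/2})^\top$,\quad
$\lambda_2=3\sqrt p\,\lambda$\\
(d)&$U=3\lambda\mathbf 1^\top X$, so that $\delta_n=3\sqrt p\,\lambda$\\
(e)&$H=G/\log n$,\quad $U=3\lambda(\log n)G_1$, so that
$\delta_n=3\lambda\log n$\\
(f)&$\beta^0=pe_1$,\quad $K=\mathbf 1\mathbf 1^\top/p$,\quad
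$\lambda_2=3\lambda$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}\label{prop:counter}
All six settings satisfy (A1)--(A8), for every fixed $a>0$ and with $o_p(1)$
in (A6). Moreover:
\begin{enumerate}
\item[(i)] In (a), each of (I), (II), and (III) fails.
\item[(ii)] In (b)--(d), Conditions (B1)--(B4) also hold,
$r_n^2/\lambda_1\asymp p\lambda$, and $\|\Delta_\beta\|_1\ge p\lambda$ with
high probability. The rate \eqref{eq:l1} is thus attained, and (II), whose
rate is $O(\sqrt p\,\lambda)$, fails.
\item[(iii)] In (e) and (f), (I) fails.
\end{enumerate}
\end{proposition}

Part (i) is an instance of the known failure of the LASSO below its critical
tuning level \citep{bellec2018}. The other parts show that a larger tuning
constant and a corrected (A6) do not rescue the statement. Settings (b), (c),
and (d) each isolate one additional term of \eqref{eq:l1}. Setting (e) shows
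that curvature on $\cC$ alone is insufficient, and setting (f) shows the same
for the sup-norm bound in (A8).

\section{Discussion}
The $\ell_2$ and excess-risk rates proposed by \citet{ye2026a} are valid under
(B1)--(B4), and a coordinatewise argument suffices to prove them. Their
$\ell_1$ rate must in general be replaced by \eqref{eq:l1}.

{\it Nuisance complexity}.
Setting (b) has an exact latent representation and a well-conditioned design.
Even so, shrinkage of $\hat\eta$ spreads into $t_n$ coordinates of
$\hat\beta$. An $\ell_1$ bound free of $t_n$ thus needs further assumptions,
for instance on the dependence between $X$ and $H$.

{\it Scope of the conditions}.
Like (A4)--(A6), Conditions (B2) and (B3) are assumptions on the risks and must
be checked for a given loss and feature map. We do not claim that they are the
weakest possible.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
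\setcounter{equation}{0}
\bigskip
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\section{Additional theoretical properties}
The next result verifies (B4) for global minimizers with folded concave
penalties; see \citet{zhang2012} for a theory of such minimizers under squared
loss. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:local}
Suppose that (B1)--(B3) and \eqref{eq:cap} hold, $\rho<\infty$, $r_n=o_p(1)$,
and $R_n$ is convex and nonnegative. Suppose also that $Q_n(\theta^0)\le C_0$
with high probability for a constant $C_0>0$, and that
$c_0+c\le\min\{\alpha,\mu\rho\sqrt{\alpha/C_0}\}$. Then $\|\Delta\|_2\le\rho$
with high probability.
\end{proposition}

If $\lambda_1$ and $\lambda_3$ are multiplied by a large constant, then $c_0$
and $c$ in (B2) and (B3) may be divided by that constant. The restriction on
$c_0+c$ is therefore a lower bound on the tuning constants.

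\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
For every $j$ and every real $u$,
\[
\pi_j(|\theta_j^0+u|)-\pi_j(|\theta_j^0|)
\ge\pi_j(|u|)-2\omega_j|u|\,I(j\in\cA).
\]
Off $\cA$ this is an identity. On $\cA$ the left side is at least
$-\omega_j|u|$, while $\pi_j(|u|)\le\omega_j|u|$. Since
$|\xi_j|\le c_0\omega_j+h_j$, Condition (B1) now gives
\begin{equation}\label{eq:scalar}
\pi_j(|\theta_j^0+u|)-\pi_j(|\theta_j^0|)+\xi_ju
\ge2c\omega_j|u|-\mu u^2-\{h_j+2\omega_jI(j\in\cA)\}|u|.
\end{equation}

Work on the event in (B2), and let $\|v\|_2\le\rho$. Because $K$ is positive
semidefinite, the increment of $R_n(\theta)+\lambda_2\beta^\top K\beta/2$ from
$\theta^0$ to $\theta^0+v$ is at least
\[
\xi^\top v+\nabla R(\theta^0)^\top v+\lambda_2v_\beta^\top K\beta^0
+2\mu\|v\|_2^2-c\|v\|_\lambda .
\]
Summing \eqref{eq:scalar} at $u=v_j$ and applying the Cauchy--Schwarz
inequality, we obtain
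\begin{equation}\label{eq:growth}
Q_n(\theta^0+v)-Q_n(\theta^0)\ge\mu\|v\|_2^2+c\|v\|_\lambda-b_n\|v\|_2,
\end{equation}
where, by (B3),
\[
b_n=\|h\|_2+2(s_n\lambda_1^2+t_n\lambda_3^2)^{1/2}
+\|\nabla R(\theta^0)\|_2+\lambda_2\|K\beta^0\|_2=O_p(r_n).
\]
Whenever the left side of \eqref{eq:growth} is nonpositive, it follows that
\begin{equation}\label{eq:bounds}
\|v\|_2\le b_n/\mu,\qquad \|v\|_\lambda\le b_n^2/(4c\mu).
\end{equation}

If $Q_n$ is convex and $\|\Delta\|_2>\rho$, then \eqref{eq:bounds} applies to
$v=\rho\Delta/\|\Delta\|_2$ and forces $b_n\ge\mu\rho$. This has vanishing
probability when $r_n=o_p(1)$. Under either alternative in (B4), therefore,
\eqref{eq:bounds} applies to $v=\Delta$ with high probability. On that event,
\[
|R(\hat\theta)-R(\theta^0)|\le b_n\|\Delta\|_2+\kappa_1\|\Delta\|_2^2
\le(\mu^{-1}+\kappa_1\mu^{-2})\,b_n^2,
\]
which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:counter}}
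{\it The conditions}.
Take $p\ge3$, so that the $2p$ coordinates of $(X,G)$ are orthonormal in $L^2$.
Let $W=(X,H)$, $V=U-H^\top\eta^0$, $\Sigma=\E(WW^\top)$, and
$\hat\Sigma=n^{-1}\sum_iW_iW_i^\top$. The Hessians of $R$ and $R_n$ are
$\Sigma$ and $\hat\Sigma$. The entries of $W$ lie in $[-1,1]$, so
$\E\|\hat\Sigma-\Sigma\|_F^2\le4p^2/n$ and
\begin{equation}\label{eq:gram}
\|\hat\Sigma-\Sigma\|_{op}=O_p(p/\sqrt n)=o_p(1).
\end{equation}
This gives (A6). In (a), (c), (d), and (f), $\Sigma=I$. In (b), $\Sigma$
consists of $p$ copies of the positive definite block
\[
\begin{pmatrix}1&1/8\\1/8&1/32\end{pmatrix}
\]
on the index pairs $(k,p+k)$. In (e), $\Sigma=\mathrm{diag}(I,I/\log^2n)$ and
$\cA=\{1\}$, so $v^\top\Sigma v\ge v_1^2\ge\|v\|_2^2/(1+a)^2$ on $\cC$. In all
settings $\|\Sigma\|_{op}\le2$. Hence (A4) holds.

Next, $\nabla R(\theta^0)=-\E(WV)$ has Euclidean norm at most
$\sqrt2\,\delta_n$ by the Cauchy--Schwarz inequality, and
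\[
-\xi=\frac1n\sum_iW_i\varepsilon_i+\frac1n\sum_i\{W_iV_i-\E(WV)\}.
\]
Given the design, each coordinate of the first term is centered Gaussian with
variance at most $1/n$. Its sup norm thus exceeds $2\sqrt{(\log p)/n}$ with
probability at most $4/p$. The second term has expected squared Euclidean norm
at most $2p\delta_n^2/n=o(1/n)$. Consequently, with high probability,
\begin{equation}\label{eq:noise}
\|\xi\|_\infty\le3\lambda/M,
\end{equation}
and (A5) holds. Condition (A2) follows from Markov's inequality, and (A1),
(A3), and (A7) are immediate. For (A8), note that $\|K\|_{op}\le2$,
$K\beta^0\in\{0,w,\mathbf 1\}$, and $\lambda_2\to0$.

In (b)--(d), take $c_0=c=1/4$, $\mu=\lambda_{\min}(\Sigma)/8$, $\kappa_1=1$,
and $\rho=\infty$. Then (B1) and (B4) are immediate, and \eqref{eq:gram} gives
(B2). Condition (B3) holds because $h=0$ on the event \eqref{eq:noise} and
$\|K\beta^0\|_2\le\sqrt2$.

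{\it The optimality equation}.
Put $m=\nabla R(\theta^0)+\lambda_2(K\beta^0,0)$. There is a vector $z$ with
$\|z\|_\infty\le1$, and with $z_j=\mathrm{sign}(\hat\theta_j)$ whenever
$\hat\theta_j\ne0$, such that
\begin{equation}\label{eq:kkt}
\{\hat\Sigma+\lambda_2\,\mathrm{diag}(K,0)\}\Delta=-(m+\xi+\lambda z).
\end{equation}
Outside setting (e), the right side has Euclidean norm $O_p(\sqrt p\,\lambda)$,
and the smallest eigenvalue of the matrix is bounded away from zero with high
probability. Hence $\|\Delta\|_2=O_p(\sqrt p\,\lambda)=o_p(1)$. Since
$\sqrt p\,(p/\sqrt n+\lambda_2)\to0$, equations \eqref{eq:gram} and
\eqref{eq:kkt} then give
\begin{equation}\label{eq:popkkt}
\|\Sigma\Delta+m+\xi+\lambda z\|_2=o_p(\lambda).
\end{equation}
In particular, the $o_p(\lambda)$ terms below are uniform over the coordinates.

{\it Part (i)}.
Here $m=0$ and $\Sigma=I$, so $|\Delta_j|\ge|\xi_j|-\lambda-o_p(\lambda)$. The
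vector $\sqrt n\,\xi_\beta$ has the law of $\hat\Sigma_X^{1/2}Z$, where
$\hat\Sigma_X$ is the leading $p\times p$ block of $\hat\Sigma$ and
$Z\sim N(0,I_p)$ is independent of it. Because $|\sqrt x-1|\le|x-1|$,
\[
\|\hat\Sigma_X^{1/2}Z-Z\|_2=O_p(p^{3/2}/\sqrt n)=o_p(1).
\]
The number of $j$ with $|Z_j|\ge1.3\sqrt{\log p}$ is binomial with mean
$p^{1-1.3^2/2+o(1)}\to\infty$. Thus the number of $j\le p$ with
$|\xi_j|\ge1.2\lambda$ tends to infinity in probability, and so does the
number with $|\Delta_j|\ge\lambda/10$. It follows that
$\|\Delta\|_2^2/\lambda^2$ and $\|\Delta_\beta\|_1/\lambda$ tend to infinity
in probability. Since $R(\hat\theta)-R(\theta^0)=\|\Delta\|_2^2/2$, all three
claims fail.

{\it Part (ii)}.
In (b), $m=0$. Since $\|\Delta\|_2=o_p(1)$, with high probability every
$\hat\eta_k$ is positive, so that $z_{p+k}=1$. Twice row $k$ of
\eqref{eq:popkkt} minus eight times row $p+k$ gives
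\[
\Delta_k=8(\xi_{p+k}+\lambda)-2(\xi_k+\lambda z_k)+o_p(\lambda)
\ge6\lambda-10\lambda/4-o_p(\lambda).
\]
In (c) and (d), $\Sigma=I$ and $|m_k|\ge3\lambda$ for every $k\le p$, so
\begin{equation}\label{eq:dense}
|\Delta_k|\ge3\lambda-\lambda/4-\lambda-o_p(\lambda).
\end{equation}
In all three settings, $\min_{k\le p}|\Delta_k|\ge\lambda$ with high
probability. Finally, $r_n^2$ equals $(1+p)\lambda^2$ in (b) and
$(1+9p)\lambda^2$ in (c) and (d).

{\it Part (iii)}.
In (f), $\Sigma=I$ and $m_k=3\lambda$ for $k\le p$, so \eqref{eq:dense}
applies. With high probability $\|\Delta\|_2^2\ge p\lambda^2$, whereas (I)
asserts $\|\Delta\|_2^2=O_p(\lambda^2)$.

In (e), $m_{p+1}=-3\lambda$. With high probability, \eqref{eq:noise} and
\eqref{eq:kkt} give $|(\hat\Sigma\Delta)_{p+1}|\ge\lambda$, and
\eqref{eq:gram} shows that row $p+1$ of $\hat\Sigma$ has Euclidean norm at
most $2/\log^2n$. Hence $\|\Delta\|_2\ge(\lambda/2)\log^2n$, whereas (I)
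asserts $\|\Delta\|_2=O_p(\lambda\log n)$. \qed

\subsection{Proof of Proposition \ref{prop:local}}
Work on the event where the bounds in (B2) hold and $Q_n(\theta^0)\le C_0$,
and suppose that $\|\Delta\|_2>\rho$. Convexity of $D_n$ and (B2) at
$\rho\Delta/\|\Delta\|_2$ give
\[
D_n(\Delta)\ge2\mu\rho\|\Delta\|_2-c\|\Delta\|_\lambda .
\]
Let $\cL=\{j\notin\cA:|\Delta_j|>\omega_j\}$. All terms of $Q_n$ are
nonnegative, so \eqref{eq:cap} implies
$\alpha\sum_{j\in\cL}\omega_j^2\le Q_n(\hat\theta)\le C_0$. For every $j$,
\begin{multline*}
\pi_j(|\hat\theta_j|)-\pi_j(|\theta_j^0|)+\xi_j\Delta_j-c\omega_j|\Delta_j|\\
\ge-\{h_j+2\omega_jI(j\in\cA)+(c_0+c)\omega_jI(j\in\cL)\}|\Delta_j|.
\end{multline*}
This uses $c_0+c\le\alpha\le1$, together with the Lipschitz property on $\cA$,
nonnegativity of $\pi_j$ on $\cL$, and \eqref{eq:cap} elsewhere. Summing as in
the derivation of \eqref{eq:growth} yields
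\[
0\ge Q_n(\hat\theta)-Q_n(\theta^0)
\ge\bigl\{2\mu\rho-b_n-(c_0+c)\sqrt{C_0/\alpha}\bigr\}\|\Delta\|_2
\ge(\mu\rho-b_n)\|\Delta\|_2 .
\]
Thus $b_n\ge\mu\rho$, an event whose probability tends to zero. \qed

\begin{thebibliography}{99}
\bibitem[Bellec(2018)]{bellec2018}
Bellec, P.~C. (2018). The noise barrier and the large signal bias of the Lasso
and other convex estimators. arXiv:1804.01230.

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of
Lasso and Dantzig selector. {\em Annals of Statistics}, 37:1705--1732.

\bibitem[B\"uhlmann and van~de Geer(2011)]{buhlmann2011}
B\"uhlmann, P. and van~de Geer, S. (2011). {\em Statistics for
High-Dimensional Data}. Springer.

\bibitem[Loh and Wainwright(2015)]{loh2015}
Loh, P.-L. and Wainwright, M.~J. (2015). Regularized $M$-estimators with
nonconvexity: Statistical and algorithmic theory for local optima.
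{\em Journal of Machine Learning Research}, 16:559--616.

\bibitem[Negahban et~al.(2012)]{negahban2012}
Negahban, S.~N., Ravikumar, P., Wainwright, M.~J., and Yu, B. (2012). A
unified framework for high-dimensional analysis of $M$-estimators with
decomposable regularizers. {\em Statistical Science}, 27:538--557.

\bibitem[Oymak and Hassibi(2016)]{oymak2016}
Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising.
{\em Foundations of Computational Mathematics}, 16:965--1029.

\bibitem[Tan et~al.(2022)]{tan2022}
Tan, K.~M., Wang, L., and Zhou, W.-X. (2022). High-dimensional quantile
regression: Convolution smoothing and concave regularization. {\em Journal of
the Royal Statistical Society, Series B}, 84:205--233.

\bibitem[van~de Geer(2007)]{geer2007}
van~de Geer, S.~A. (2007). On non-asymptotic bounds for estimation in
generalized linear models with highly correlated design. arXiv:0709.0844.

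\bibitem[Ye et~al.(2026a)]{ye2026a}
Ye, S., Wang, G., Zhang, C., and Liang, Y. (2026a). Design-assisted
regression. arXiv:2609.12886.

\bibitem[Ye et~al.(2026b)]{ye2026b}
Ye, S., Zhang, C., Chen, Y., Wang, G., and Liang, Y. (2026b). Cluster-induced
target shift and synthetic approximation for high-dimensional clustered data.
arXiv:2605.24587.

\bibitem[Zhang and Zhang(2012)]{zhang2012}
Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization
for high-dimensional sparse estimation problems. {\em Statistical Science},
27:576--593.
\end{thebibliography}

\end{document}
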